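# NEARLY BEST ESTIMATES FROM DITHERED QUANTIZED DATA

Claude

*Autonomous unpublished manuscript*

Let $Y(t)$, $0\le t\le1$, be a trend with finitely many unknown coefficients plus a zero mean Gaussian process continuous in quadratic mean. Suppose we are told only that

$$a_i\le Y(t_i)\le b_i,\qquad i=1,\dots,n .$$

Wahba showed that a smoothest function through these intervals is a kind of maximum likelihood estimate. We show that it is also nearly the most accurate estimate, provided the quantizer is dithered. By this we mean that its levels, a distance $\Delta$ apart, are shifted at each observation by an independent, uniformly distributed, known offset. We keep Wahba's rank conditions and break ties by a fixed rule.

For arbitrary sample points, the expected sum of the absolute errors at those points is at most $4/\log2<5.78$ times the minimax value. For independent, identically distributed sample points, the expected absolute error at a new point, truncated at $\Delta$, is at most $2/\log2<2.89$ times the minimax value. These constants do not depend on the covariance, the trend, $\Delta$ or $n$, and neither can be lowered below 2. For the integrated Wiener process at equally spaced points, we deduce that the derivatives are estimated with the best possible order of mean integrated absolute error.

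## 1. Introduction

An instrument on a distant spacecraft samples a signal $f(t)$ at times $t_1,\dots,t_n$, and reports for each sample only the cell $[a_i,b_i]$ of a coarse quantizer in which it fell. Wahba [15] proposed to reconstruct $f$ by the smoothest function $\hat f$ that agrees with the report. Extending a theorem of Ritter, she reduced the calculation of $\hat f$ to a quadratic program. Her main theorem (Theorem 4 of [15]) says that $\hat f$ yields maximum likelihood estimates when the signal is a trend plus a Gaussian process whose covariance defines the smoothness criterion.

That theorem does not say how accurate $\hat f$ is. The question is a real one, since $\hat f$ is the mode of a normal distribution restricted to an $n$-dimensional box. It usually lies on the boundary of the box, and may be far from the conditional mean. We shall show that, for each of Wahba's models, its absolute error exceeds that of the best estimate by at most an absolute constant factor.

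We need one further hypothesis, which concerns the instrument. Let $d_1,\dots,d_n$ be independent, uniform on $[0,\Delta)$, independent of the signal, and known on the ground. At time $t_i$ the quantizer has the levels $d_i+k\Delta$, $k=0,\pm1,\dots$. This is the usual subtractive dither [5]. It gives

$$a_i=f(t_i)-\Delta U_i,\qquad b_i=a_i+\Delta, \tag{1.1}$$

where the $U_i$ are independent, uniform on $(0,1)$, and independent of the signal. The data are the vector $a=(a_1,\dots,a_n)'$, which determines the offsets. The results of [15] apply unchanged for each value of the offsets. Without dither our conclusion is false (Example 2).

The correspondence between smoothing and Gaussian estimation was developed by Kimeldorf and Wahba [7]. Bay, Grammont and Maatouk [1] extended it to convex constraints, again identifying the solution as a mode. Burger and Lucka [2] and Pereyra [9] justify the mode of a log-concave posterior by Bregman losses that depend on the model, and [9] bounds such losses in terms of the dimension.

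The closest results on accuracy concern special models. For a vector of fixed finite dimension observed with uniform errors, Rangan and Goyal [12] and Powell and Whitehouse [10] obtain the optimal order of error as $n\to\infty$. The upper bounds of [10] are for random measurement vectors, with constants depending on their distribution and on the dimension. Jirak, Meister and Reiß [6] obtain optimal rates over Hölder classes, for related error laws, with local polynomial estimates. We know of no earlier comparison of $\hat f$ with the best estimate that holds for every covariance and every sample size.

In Section 2 we relate the error of $\hat f$ to the number of intervals whose ends it touches. In Section 3 we bound this number by the error of any competing estimate, and obtain the main result, Theorem 2. In Section 4 we allow the smoothness criterion to differ from the true covariance, treat derivatives, and give examples that mark the limits of the theorem.

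## 2. The Estimate and Its Points of Contact

Let $K(s,t)$ be a continuous covariance on $[0,1]$, with reproducing kernel Hilbert space $\mathcal H_K$. Let $\phi_1,\dots,\phi_m$, $m\ge0$, be continuous functions. Write $T$ for the $n\times m$ matrix $(\phi_\nu(t_i))$ and $\Sigma$ for the matrix $(K(t_i,t_k))$. As in [15], we assume that

$$T\text{ has rank }m\quad\text{and}\quad\Sigma\text{ has rank }n. \tag{2.1}$$

The estimate is

$$\hat f=\hat f_n=\sum_{\nu=1}^m\theta^*_\nu\phi_\nu+u^*, \tag{2.2}$$

where $\theta^*\in\mathbb R^m$ and $u^*\in\mathcal H_K$ minimize $\|u^*\|_K$ subject to $a_i\le\hat f(t_i)\le b_i$ for all $i$. If there are several solutions, we take the one whose $\theta^*$ is first in lexicographic order.

Put

$$\Theta=(T'\Sigma^{-1}T)^{-1}T'\Sigma^{-1},\qquad A=\Sigma^{-1}(I-T\Theta).$$

Then

$$y'Ay=\min_\theta\,(y-T\theta)'\Sigma^{-1}(y-T\theta), \tag{2.3}$$

and the null space of $A$ is the range of $T$. Let $\hat y$ be the vector of values $\hat f(t_i)$. By Theorem 3 and Lemma 1 of [15],

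$$\theta^*=\Theta\hat y,\qquad u^*=\sum_i(A\hat y)_iK(t_i,\cdot),\qquad \|u^*\|_K^2=\hat y'A\hat y,$$

and $\hat y$ minimizes $y'Ay$ over the box $\mathcal R_a=\prod_i[a_i,b_i]$. With our rule for ties, $\hat y=\hat y(a)$ minimizes

$$J(y)=(y'Ay,\ \Theta y)$$

over $\mathcal R_a$ in lexicographic order.

Such a minimum is attained on any nonempty compact set, by minimizing the coordinates of $J$ in turn. Moreover, if $z$ lies strictly between two distinct points $y$ and $\tilde y$, then

$$J(z)<\max\{J(y),J(\tilde y)\}. \tag{2.4}$$

Indeed, if $A(y-\tilde y)\ne0$, the first coordinate of $J$ is strictly convex on the segment. Otherwise it is constant there, and $\Theta y\neq\Theta\tilde y$.

Thus $\hat y(a)$ is unique. It is a Borel function, since its graph is semialgebraic, and

$$\hat y(a+T\theta)=\hat y(a)+T\theta . \tag{2.5}$$

Call $t_i$ a *contact* if $\hat f(t_i)$ equals $a_i$ or $b_i$, and let $\kappa=\kappa_n$ be the number of contacts. The next theorem uses the device of leaving out one observation, familiar from random convex hulls [4] and from support vector methods [14].

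**Theorem 1.** *Assume (1.1) and (2.1). For any signal $f$,*

$$\tfrac12\Delta\,E\kappa\ \le\ E\sum_{i=1}^n|\hat f(t_i)-f(t_i)|\ \le\ \Delta\,E\kappa . \tag{2.6}$$

*If a further observation is made at $t_{n+1}$, and (2.1) still holds, then*

$$E\min\{\Delta,|\hat f_n(t_{n+1})-f(t_{n+1})|\}=\Delta\,P\{t_{n+1}\text{ is a contact of }\hat f_{n+1}\}. \tag{2.7}$$

**Proof.** By a change of scale we take $\Delta=1$, here and in all later proofs. Fix $i$ and the $a_k$, $k\neq i$. We claim that there is a $c_i\in[-\infty,\infty]$ such that, for every $a_i$,

$$\hat y_i(a)\ \text{ is the point of }[a_i,a_i+1]\text{ nearest to }c_i . \tag{2.8}$$

Let $F(v)$ be the least value of $J(y)$ subject to $y_i=v$ and the constraints with $k\ne i$. By (2.4), $F(v)<\max\{F(v_1),F(v_2)\}$ whenever $v_1<v<v_2$. Hence on $[-r,r]$ the function $F$ decreases strictly up to its minimizer and increases strictly afterwards. As $r$ grows, this minimizer either becomes constant, or is always $r$, or is always $-r$. Its limit $c_i$ satisfies (2.8).

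Now $c_i$ is independent of $U_i$. Put $p_i=\min\{1,|c_i-f(t_i)|\}$. If $c_i\ge f(t_i)$, then

$$|\hat y_i-f(t_i)|=\min\{p_i,1-U_i\},$$

and there is a contact, apart from a null event, exactly when $1-U_i<p_i$. The case $c_i<f(t_i)$ is the same with $U_i$ in place of $1-U_i$. Given $c_i$, the probability of a contact is therefore $p_i$, and the expected error is $p_i-p_i^2/2$. Summing over $i$ gives (2.6).

Whenever $[a_{n+1},b_{n+1}]$ contains $\hat f_n(t_{n+1})$, we have $\hat f_{n+1}=\hat f_n$. Hence $c_{n+1}=\hat f_n(t_{n+1})$, and (2.7) follows. ∎

By conditioning, Theorem 1 also holds for random signals. Write $\partial_i=\partial/\partial a_i$. We note from (2.8) that $\hat y_i$ is nondecreasing and Lipschitz in $a_i$, and that almost surely

$$\kappa=\sum_{i=1}^n\partial_i\hat y_i(a). \tag{2.9}$$

## 3. A Statistical Model in Which the Estimate Is Nearly Best

Our plan is to compare (2.9) with the corresponding sum for the conditional mean. The terms of that sum will be bounded by the following lemma.

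**Lemma 1.** *Let $Z$ have a positive, continuous, log-concave density $\psi$ on the line. Let $U$ be uniform on $(0,1)$ and independent of $Z$. Let $\mu(a)$ be the mean of $Z$ conditioned to lie in $[a,a+1]$, and put $D=E\mu'(Z-U)$. Then, for every number $c$ and every measurable function $g$,*

$$D\le\frac2{\log2}\,E\min\{1,|Z-c|\}, \tag{3.1}$$

$$D\le\frac4{\log2}\,E|Z-g(Z-U)| . \tag{3.2}$$

**Proof.** Write $\Psi[a,b]=\int_a^b\psi$. The function $\mu$ is continuously differentiable, with

$$\mu'(a)=\frac{\psi(a)(\mu(a)-a)+\psi(a+1)(a+1-\mu(a))}{\Psi[a,a+1]}\ge0 .$$

Integrating over $U$ gives $D=E[\mu(Z)-\mu(Z-1)]$.

Let $q_w(a)$ be the median of $Z$ conditioned to lie in $[a,a+w]$. It is continuously differentiable in $(a,w)$, and for fixed $w>0$ it is an increasing bijection of the line. Put

$$S(w)=E[q_w(Z)-q_w(Z-w)] .$$

*(i) We show that $D\le S(1)/\log2$.* Let $V$ have a positive log-concave density on $(0,1)$. Then $\Lambda(v)=-\log P(V>v)$ is convex and increasing, $\Lambda(0)=0$, and $\Lambda(V)$ is exponential with mean 1. By convexity and Jensen's inequality,

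$$\Lambda(\log2\cdot EV)\le\log2\cdot\Lambda(EV)\le\log2 .$$

So the median of $V$ is at least $\log2\cdot EV$. Applying this at each end of $[a,a+1]$, we get

$$\mu(a)-a\le\frac{q_1(a)-a}{\log2},\qquad a+1-\mu(a)\le\frac{a+1-q_1(a)}{\log 2}.$$

Put $a=Z$ in the first inequality and $a=Z-1$ in the second, add, and take expectations.

*(ii) We show that $S(1)\le2E\min\{1,|Z-c|\}$.* Define $a_y$ by $q_1(a_y)=y$. Then

$$S(1)=\int P\{q_1(Z-1)<y<q_1(Z)\}\,dy=\int\Psi[a_y,a_y+1]\,dy .$$

Since $y$ is the median on $[a_y,a_y+1]$, the last integrand equals both $2\Psi[a_y,y]$ and $2\Psi[y,a_y+1]$. Therefore

$$S(1)\le2\int_{-\infty}^c\Psi[y-1,y]\,dy+2\int_c^\infty\Psi[y,y+1]\,dy=2E\min\{1,|Z-c|\}.$$

With (i), this proves (3.1).

*(iii) We express $S$ by the least error.* Let $R(w)$ be the least mean absolute error of an estimate of $Z$ from $Z-wU$. It is attained by $q_w$. Put

$$\rho(a,b)=\min_x\int_a^b|z-x|\psi(z)\,dz,$$

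so that $wR(w)=\int\rho(a,a+w)\,da$. The minimum is attained at the median $q$ on $[a,b]$, where the derivative in $x$ vanishes. Hence

$$\frac{\partial\rho}{\partial b}=\psi(b)(b-q),\qquad\frac{\partial\rho}{\partial a}=-\psi(a)(q-a).$$

Integrating each of these from an interval of length zero, and using Tonelli's theorem, we obtain

$$wR(w)=\int_0^wE[Z-q_v(Z-v)]\,dv=\int_0^wE[q_v(Z)-Z]\,dv .$$

The integrands are continuous in $v$, by bounded convergence. Thus

$$S(w)=2\,\frac{d}{dw}\,[wR(w)] . \tag{3.3}$$

*(iv) We show that $R(w)/w$ is nonincreasing.* The argument is that of Lehmann's comparison of location experiments [8]. The ratio $R(w)/w$ is the least mean absolute error of an estimate of $U$ from $a=Z-wU$. It equals $\int_0^1e_w(u)\,du$, where $e_w(u)$ is the least probability of error in deciding from $a$ whether $U>u$. This is because the conditional median makes the best decision for every $u$ at once.

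Given $a$, the density of $U$ at $x$ is proportional to $\psi(a+wx)$. By log-concavity, $\psi(a+wx_2)/\psi(a+wx_1)$ is nonincreasing in $a$ for $x_1<x_2$. So $P(U>u\mid a)$ is nonincreasing in $a$. A best rule therefore decides that $U>u$ exactly when

$$Z-w(U-u)<\gamma,$$

for some $\gamma\in[-\infty,\infty]$.

Let $\tilde w>w$. The rule that decides $U>u$ when $Z-\tilde w(U-u)<\gamma$ depends only on $Z-\tilde wU$, and it is right whenever the first rule is right. Hence $e_{\tilde w}(u)\le e_w(u)$, as required.

By (iv), the derivative of $wR(w)$ is at most $2R(w)$. So (3.3) gives $S(1)\le4R(1)$, and (3.2) follows from (i). ∎

We now take as the signal the process of [15],

$$Y(t)=\sum_{\nu=1}^m\theta_\nu\phi_\nu(t)+X(t), \tag{3.4}$$

where $\theta$ is unknown and $X$ is Gaussian with mean zero and covariance $K$. By (2.5), the distributions of $\hat f-Y$, of $\kappa$ and of $\|u^*\|_K$ do not depend on $\theta$.

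An *estimate* $g(t)$ is any measurable function of $t$, the sample points and the data. It may use full knowledge of the model, except for $\theta$. When $m=0$, the infima below are Bayes risks.

**Theorem 2.** *Let $Y$ be given by (3.4) and quantized as in (1.1).*

*(a) For any points $t_1,\dots,t_n$ satisfying (2.1),*

$$E\sum_{i=1}^n|\hat f(t_i)-Y(t_i)|\ \le\ \Delta\,E\kappa\ \le\ \frac4{\log2}\ \inf_g\,\sup_\theta\,E_\theta\sum_{i=1}^n|g(t_i)-Y(t_i)| . \tag{3.5}$$

*Moreover, $E\|u^*\|_K^2\le E\kappa$.*

*(b) Let $t_1,\dots,t_n,t$ be independent with a common distribution, and independent of $X$ and the offsets. Suppose that (2.1) holds almost surely for samples of size $n$ and $n+1$. Then, for estimates based on the observations at $t_1,\dots,t_n$,*

$$E\min\{\Delta,|\hat f(t)-Y(t)|\}\ \le\ \frac2{\log2}\ \inf_g\,\sup_\theta\,E_\theta\min\{\Delta,|g(t)-Y(t)|\} . \tag{3.6}$$

**Proof.** First fix the sample points. Give $\theta$ the distribution $N(0,\tau^2I)$, independently of everything else, and write $E_\tau$ for the resulting expectation. This does not change $E\kappa$.

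The vector $y=(Y(t_1),\dots,Y(t_n))'$ is now normal, with mean zero and covariance $\Omega=\Sigma+\tau^2TT'$. We have $\Omega^{-1}=A+B$, where

$$B=\Sigma^{-1}T\big[(T'\Sigma^{-1}T)^{-1}-(T'\Sigma^{-1}T+\tau^{-2}I)^{-1}\big]T'\Sigma^{-1}.$$

The matrix $B$ is nonnegative definite and is $O(\tau^{-2})$ as $\tau\to\infty$.

Let $\bar y(a)=E_\tau[y\mid a]$. This is the mean of the normal distribution restricted to $\mathcal R_a$, so $\bar y\in\mathcal R_a$.

Fix $i$ and condition on the $a_k$, $k\ne i$. The conditional density of $y_i$ is proportional to the integral of the normal density over the other $n-1$ intervals. It is positive and continuous. It is also log-concave, by Prékopa's theorem that marginals of log-concave functions are log-concave [11]. The variable $U_i$ remains uniform and independent of $y_i$.

Thus Lemma 1 applies with $Z=y_i$, and $\bar y_i$, as a function of $a_i$, is the function $\mu$ of that lemma. Put

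$$D_\tau=\sum_iE_\tau\,\partial_i\bar y_i(a).$$

Let $g_i$ be arbitrary measurable functions of $a$, and let $g_i^-$ be measurable functions of the $a_k$, $k\ne i$. Then (3.2) and (3.1) give

$$D_\tau\le\frac4{\log2}\sum_iE_\tau|g_i-y_i|,\qquad D_\tau\le\frac2{\log2}\sum_iE_\tau\min\{1,|g_i^--y_i|\}. \tag{3.7}$$

We next compare $E\kappa$ with $D_\tau$. Let $s(a)$ be either $\hat y(a)$ or $\bar y(a)$. Then $s_i$ is nondecreasing and locally absolutely continuous in $a_i$, and $|s_i-a_i|\le1$. Recall that $a=y-U$. Integration by parts in $y_i$, with $U$ and the other coordinates fixed, gives Stein's identity [13],

$$E_\tau[(\Omega^{-1}y)_i\,s_i(a)]=E_\tau\,\partial_is_i(a).$$

Sum over $i$, use (2.9), and condition on $a$. We find

$$E\kappa=E_\tau\,y'\Omega^{-1}\hat y=E_\tau\,\bar y'\Omega^{-1}\hat y,\qquad D_\tau=E_\tau\,\bar y'\Omega^{-1}\bar y . \tag{3.8}$$

Since $|\hat y-\bar y|\le\sqrt n$ and $E_\tau|\bar y|=O(\tau)$, it follows that

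$$E\kappa-D_\tau=E_\tau\,\bar y'A(\hat y-\bar y)+O(1/\tau). \tag{3.9}$$

Now $\hat y$ minimizes the form $A$ over the convex set $\mathcal R_a$, so

$$\hat y'A(z-\hat y)\ge0\qquad\text{for all }z\in\mathcal R_a . \tag{3.10}$$

Taking $z=\bar y$ gives

$$\bar y'A(\hat y-\bar y)=-(\bar y-\hat y)'A(\bar y-\hat y)-\hat y'A(\bar y-\hat y)\le0 .$$

We conclude that

$$E\kappa\le\liminf_{\tau\to\infty}D_\tau . \tag{3.11}$$

An average over $\theta$ is at most the supremum over $\theta$. So (3.11), the first inequality of (3.7), and (2.6) prove (3.5).

To bound $u^*$, take $z=y$ in (3.10), and note that $y'B\hat y\ge y'B(\hat y-y)$. By (3.8),

$$E\|u^*\|_K^2\le E_\tau\,y'A\hat y=E\kappa-E_\tau\,y'B\hat y\le E\kappa+O(1/\tau).$$

Letting $\tau\to\infty$ completes the proof of (a).

For (b), put $t_{n+1}=t$ and imagine that an observation is made there as well. The estimate $\hat f_{n+1}$ does not depend on the order of the observations. By (2.7) and symmetry, the left side of (3.6) therefore equals $E\kappa_{n+1}/(n+1)$.

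Given an estimate $g$, let $g_i^-$ be its value at $t_i$ when it is computed from the other $n$ observations. For almost every set of sample points, (3.11) and the second inequality of (3.7) bound the conditional expectation of $\kappa_{n+1}$ by

$$\frac2{\log2}\liminf_{\tau\to\infty}\sum_{i=1}^{n+1}E_\tau\big[\min\{1,|g_i^--Y(t_i)|\}\ \big|\ t_1,\dots,t_{n+1}\big].$$

Integrate over the sample points, letting $\tau$ run through the integers. Fatou's lemma and symmetry give

$$E\kappa_{n+1}\le\frac{2(n+1)}{\log2}\,\sup_\theta E_\theta\min\{1,|g(t)-Y(t)|\},$$

which is (3.6). ∎

**Remarks.** The number $\kappa$ can be read off from the solution of the quadratic program. By (2.6) and (3.5), the expectation of $\Delta\kappa$ is within absolute constant factors of both the error of $\hat f$ and the least error attainable.

The proofs use only the joint distribution of finitely many values of $Y$. So $[0,1]$ may be replaced by any index set, and the observations may be linear functionals of the process.

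For an arbitrary measurable rule for ties, the comparison of errors in (3.5) holds with the extra factor $2m+1$. To see this, take an Auerbach basis of the range of $T$ for the norm $\|v\|_1=\sum|v_i|$. Its vectors and its coordinate functionals all have norm one. Let $\hat y^{\nu+}$ and $\hat y^{\nu-}$ be the lexicographic solutions in this basis which begin by maximizing, respectively minimizing, the $\nu$th coordinate. Any solution $\tilde y$ satisfies

$$\|\tilde y-\hat y\|_1\le\sum_{\nu=1}^m\|\hat y^{\nu+}-\hat y^{\nu-}\|_1 ,$$

and (3.5) applies to each of the $2m+1$ estimates $\hat y$, $\hat y^{\nu\pm}$.

## 4. Generalizations to Other Criteria and to Derivatives

An experimenter will seldom know the covariance exactly. Suppose that $\hat f$ is still computed from $K$, but that $X$ has covariance $K_0$, where

$$K_0-\alpha K\quad\text{and}\quad\beta K-K_0\quad\text{are nonnegative definite},\qquad 0<\alpha\le\beta. \tag{4.1}$$

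**Theorem 3.** *Under (4.1) and the other hypotheses of Theorem 2, the inequalities (3.5) and (3.6) hold with their constants multiplied by*

$$\Gamma=\tfrac12\big(1+\sqrt{\beta/\alpha}\,\big).$$

*The competing estimates may depend on $K_0$.*

**Proof.** Define $A_0$, $\Omega$ and $\bar y$ from $K_0$. Write $\|v\|^2=v'Av$ and $\|v\|_0^2=v'A_0v$. By (2.3),

$$\beta^{-1}\|v\|^2\le\|v\|_0^2\le\alpha^{-1}\|v\|^2 .$$

The relations (3.7) and (3.8) are unchanged, and (3.9) holds with $A_0$ in place of $A$.

The inequality (3.10) with $z=\bar y$ can be written $\|\hat y-\bar y/2\|\le\|\bar y\|/2$. Hence $\|\hat y-\bar y/2\|_0\le\frac12\sqrt{\beta/\alpha}\,\|\bar y\|_0$, and

$$\bar y'A_0(\hat y-\bar y)=\bar y'A_0(\hat y-\bar y/2)-\tfrac12\|\bar y\|_0^2\le(\Gamma-1)\|\bar y\|_0^2 .$$

By (3.8), $E_\tau\|\bar y\|_0^2\le D_\tau$. So (3.11) is replaced by $E\kappa\le\Gamma\liminf D_\tau$, and the rest of the proof is the same. ∎

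In particular, $\Gamma=1$ when $K_0=\sigma^2K$. Nothing is lost by not knowing the amplitude of the signal, even against a competitor who knows it.

We now return to the problem with which [15] begins. Let $m\ge1$, let the $\phi_\nu$ span the polynomials of degree less than $m$, and let

$$X(t)=\int_0^t\frac{(t-u)^{m-1}}{(m-1)!}\,dW(u), \tag{4.2}$$

where $W$ is the Wiener process. Then $\|u^*\|_K^2=\int_0^1(\hat f^{(m)})^2$, and $\hat f$ is a polynomial spline.

**Theorem 4.** *Let $Y$ be given by (3.4) and (4.2), and quantized as in (1.1) with $t_i=i/n$ and $\Delta=1$. Let $0\le j<m$ and*

$$r_n=n^{-(2m-2j-1)/(2m+1)} .$$

*There are positive constants $c$, $C$ and $n_0$, depending only on $m$, such that for $n\ge n_0$, every $\theta$, and every estimate $g$,*

$$E_\theta\int_0^1|\hat f^{(j)}-Y^{(j)}|\,dt\le Cr_n,\qquad E_\theta\int_0^1|g-Y^{(j)}|\,dt\ge cr_n . \tag{4.3}$$

**Proof.** Below, $C$ denotes constants depending only on $m$. Divide $(0,1]$ into $\lceil n^{2/(2m+1)}\rceil$ intervals $Q$ of equal length $h$, and put $N=nh$. Then $1/N$ is of exact order $h^{m-1/2}$, and $r_n$ is of exact order $h^{m-j-1/2}$.

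Let $p_Q$ be the Taylor polynomial of $Y$ of degree $m-1$ at the left end of $Q$, and let $\delta_Q=\sup_Q|Y-p_Q|$. By Brownian scaling,

$$E\delta_Q\le Ch^{m-1/2},\qquad E\sup_Q|Y^{(j)}-p_Q^{(j)}|\le Ch^{m-j-1/2}. \tag{4.4}$$

Divide $Q$ into $2m$ equal parts. For large $n$ each part contains at least $N/4m$ sample points. Let $s_1,\dots,s_m$ be any points chosen from the first, third, ..., $(2m-1)$th parts. For any $w$ with $w^{(m-1)}$ absolutely continuous and any $0\le l<m$,

$$h^l\sup_Q|w^{(l)}|\le C\Big(\sum_\nu|w(s_\nu)|+h^{m-1}\int_Q|w^{(m)}|\Big). \tag{4.5}$$

This follows by subtracting the polynomial that interpolates $w$ at the $s_\nu$, and applying Rolle's theorem to the remainder.

We first construct a competitor. On $Q$, let $g_Q$ be the polynomial of degree less than $m$ that minimizes $\max_{t_i\in Q}|g_Q(t_i)-a_i-\frac12|$. For $p_Q$ this maximum is at most $\frac12+\delta_Q$. Hence

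$$-U_i-2\delta_Q\le(g_Q-p_Q)(t_i)\le1-U_i+2\delta_Q,\qquad t_i\in Q .$$

By the intermediate value theorem, each part of $Q$ contains a point at which

$$|g_Q-p_Q|\le2\delta_Q+\min U_i+\min(1-U_i),$$

the minima being taken over that part. Each minimum has expectation at most $4m/N$. So (4.4) and (4.5) give $E\sup_Q|g_Q-Y|\le Ch^{m-1/2}$, uniformly in $\theta$.

The expected total error of this competitor at the sample points is thus at most $Cnh^{m-1/2}\le C/h$. Theorem 2(a) now yields

$$E\sum_i|\hat f(t_i)-Y(t_i)|\le C/h,\qquad E\int_0^1(\hat f^{(m)})^2\le C/h . \tag{4.6}$$

Apply (4.5) to $w=\hat f-p_Q$, taking for $s_\nu$ the sample point in its part at which $|w|$ is least. This gives

$$h^j\int_Q|\hat f^{(j)}-p_Q^{(j)}|\le C\Big(h\delta_Q+\frac1n\sum_{t_i\in Q}|\hat f(t_i)-Y(t_i)|+h^m\int_Q|\hat f^{(m)}|\Big).$$

Sum over $Q$ and take expectations. By (4.4), (4.6) and the Cauchy–Schwarz inequality, each of the three terms contributes at most $Ch^{m-1/2}$. Together with (4.4), this proves the upper bound in (4.3).

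For the lower bound, fix $t_0\in[\frac13,\frac23]$ and take $n$ so large that $h<\frac13$. Let $\omega$ be smooth and supported in $(-1,1)$, with $\omega^{(j)}(0)=1$. For $x>0$ put

$$\varphi(t)=x\,h^{m-1/2}\,\omega\big((t-t_0)/h\big).$$

Then $\int(\varphi^{(m)})^2\le Cx^2$. By the Cameron–Martin formula [3], the laws of $Y$ and $Y+\varphi$ differ by at most $Cx$ in total variation. If the same offsets are used, the two signals give different data with probability at most $\sum_i|\varphi(t_i)|\le Cx$.

Let $\mathcal E=g(t_0)-Y^{(j)}(t_0)$ and $b=xh^{m-j-1/2}$. When the data agree, replacing $Y$ by $Y+\varphi$ changes $\mathcal E$ into $\mathcal E-b$. So the laws of $\mathcal E$ and $\mathcal E-b$ differ by at most $Cx$, and

$$P\{-b/2<\mathcal E\le b/2\}=P\{\mathcal E-b\le-b/2\}-P\{\mathcal E\le-b/2\}\le Cx .$$

Choose $x$ so that $Cx\le\frac12$. Then $E|\mathcal E|\ge b/4$, and we integrate over $t_0$. ∎

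For example, the cubic spline ($m=2$) estimates $Y'$ with mean integrated absolute error of order $n^{-1/5}$, and no estimate does better.

**Remarks and Examples.** In the examples $\Delta=1$. Where only finitely many values of the process are specified, the rest may be filled in by linear interpolation.

*Example 1. Neither constant in Theorem 2 can be lowered below 2.*

Take $m=1$, $\phi_1=1$ and $K(s,t)=\epsilon^2\min(s,t)$. Let the sample points be distinct and positive, or, for part (b), uniformly distributed.

As $\epsilon\to0$, the intervals have a common point with probability tending to one, and then $\hat f$ is the constant $\max a_i$. Its absolute error tends to $\min U_i$, which has mean $1/(n+1)$.

The estimate $\frac12(\max a_i+\min b_i)$ has limiting error $\frac12\{\min(1-U_i)-\min U_i\}$. This is half the difference of two uniform spacings, and has mean absolute value $1/(2(n+1))$. Neither error depends on $\theta$.

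*Example 2. With fixed levels, no absolute constant will serve in the comparison (3.5).*

Let the levels be the integers, and let $m=0$. Let $\xi$ be standard normal in $\mathbb R^d$. Choose unit vectors $v_1,\dots,v_n$ whose orthogonal hyperplanes cut the unit sphere into cells of diameter at most $1/d$. Put

$$Y(t_i)=\epsilon\,v_i'\xi+\epsilon^2e_i,$$

with independent standard normal $e_i$.

As $\epsilon\to0$, with probability tending to one every interval has $0$ as an endpoint, and then $\hat f=0$. Its mean absolute error at each point is at least $\epsilon(\sqrt{2/\pi}-o(1))$.

However, with probability tending to one the data reveal the cell containing $\xi/|\xi|$. Let $z$ be a point of that cell, and estimate $Y(t_i)$ by $\epsilon\sqrt d\,v_i'z$. The length and direction of $\xi$ are independent, $E|v_i'\xi|/|\xi|\le d^{-1/2}$, and $E\big||\xi|-\sqrt d\big|\le\sqrt2$. So this estimate has mean absolute error at most $\epsilon(3d^{-1/2}+o(1))$. The ratio of the errors is unbounded as $d\to\infty$.

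*Example 3. Even with dither, the sum in (3.5) cannot be replaced by a single term, or by a sum of squares.*

Let $G\ge2$ be an integer, $L=G^2$, and $\xi$ a standard normal variable. For $k=1,\dots,G$ put

$$\eta_{k1}=\theta_{k1},\qquad\eta_{k2}=\theta_{k2},\qquad\eta_{k3}=\xi-\theta_{k1}-\theta_{k2}.$$

Let the signal take each value $\eta_{kl}/L$ at $L$ sample points, and the value $\xi$ at one more. To satisfy (2.1), add independent $N(0,\epsilon^2)$ variables to all these values.

Consider first $\epsilon=0$. The data confine $\eta_{kl}$ to an interval $[\eta_{kl}-Z_{kl},\ \eta_{kl}+\tilde Z_{kl}]$. Each of $Z_{kl}$ and $\tilde Z_{kl}$ is $L$ times the minimum of $L$ uniform variables, so it has density at most 1 and second moment at most 2.

Estimate each $\eta_{kl}$ by the midpoint of its interval, and $\xi$ by the average over $k$ of the sums of these midpoints. The mean square error for $\xi$ is at most $6/G$. The total mean square error at all sample points is at most $6/G+6G/L=12/G$. The errors of this estimate are free of $\theta$, and their second moments are continuous at $\epsilon=0$.

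Now consider $\hat f$. It minimizes the square of the fitted $\xi$ plus $\epsilon^{-2}$ times the sum of squares of the fitted perturbations. This minimum stays bounded as $\epsilon\to0$, because the true values are interior to their intervals. So the fitted perturbations tend to zero, and the fitted $\xi$ tends to the value nearest 0 that agrees with the data for $\epsilon=0$.

When $\xi>1$, the limiting absolute error in $\xi$ is therefore

$$\min\{U_0,V_1,\dots,V_G\},\qquad V_k=Z_{k1}+Z_{k2}+Z_{k3},$$

where $U_0$ belongs to the direct observation of $\xi$. Since $P(V_k\le x)\le x^3/6$, this error exceeds $G^{-1/3}$ with probability at least

$$\tfrac56\,(1-G^{-1/3})\,P(\xi>1).$$

For small $\epsilon$, the ratio of the mean absolute errors at this point is thus at least of order $G^{1/6}$. The ratio of the total mean square errors is at least of order $G^{1/3}$.

We have not determined the best constants in Theorem 2. For (3.6) the best constant lies between $2$ and $2/\log2$, and for the comparison of errors in (3.5) it lies between $2$ and $4/\log2$.
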